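# Nonlinear Parameter Estimation at the Lyapunov Rate via a Genetic Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A smooth nonlinear IIR filter is started from a known state, driven by known random inputs, and observed in Gaussian noise. Under excitation and forgetting hypotheses, which are verified for classes of sine and tanh filters and recurrent networks, we determine the optimal exponent of the parameter error whenever the Lyapunov exponent $\lambda$ is nonzero. If $\lambda>0$, a fixed number of records of length $L$ yields error $e^{-(\lambda-o(1))L}$, and no estimator does better in the exponent. For each fixed filter, a genetic search attains this error in time polynomial in $L$. If $\lambda<0$, the optimal error from $d$ samples is $d^{-1/\min(2,\gamma)+o(1)}$, where $\gamma$ is the positive zero of the moment Lyapunov function. The same search attains it from many short records.**

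## I. Introduction

A genetic search is used to estimate the parameters of nonlinear recursive filters, and it is shown to extract as many bits from the data as any method can, to leading order. Yao and Sethares [1] proposed the genetic algorithm (GA) for this task because the output error surface may have many local minima. They proved that the error of an elitist GA converges when the true parameters are exactly representable. They also pointed out that convergence of the *parameters* needs persistence of excitation conditions, and asked for such conditions for interesting nonlinearities. Their work leaves open how accurately a noisy record determines the parameters, and whether that accuracy can be reached without an exponentially long search.

For strongly stable models the classical answer is an error of order $d^{-1/2}$ from $d$ samples [2]. Recent finite sample theory treats linearly parameterized systems by small ball methods [3], [4]. Exponential rates are known for explosive linear systems [5], but there the signal itself grows exponentially.

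For bounded signals with sensitive dynamics, the known results are mostly qualitative or negative. The likelihood of a chaotic system is very irregular [6], [7], and the Lipschitz constant of the output error can grow exponentially with the window [8]. Studies of single autonomous orbits report power laws for the parameter error [9]. Lalley showed that a hyperbolic orbit cannot in general be recovered under Gaussian noise [10]. Consistency is known for maximum likelihood in some hyperbolic families [11] and for estimators based on time averages [12]. We know of no earlier result that gives the optimal rate for driven nonlinear filters beyond the square root regime, or that attains an exponential rate in polynomial time under Gaussian noise.

This paper gives three results, all under hypotheses A1–A4 of Section II.

1. If the Lyapunov exponent $\lambda$ is positive, every parameter can be found with error $e^{-(\lambda-o(1))L}$ from $O(1+\sigma^2)$ records of length $L$, where $\sigma^2$ is the noise variance. The exponent is optimal and the search takes polynomial time. Thus $B$ bits cost $O(B)$ samples, against the $4^B$ of the square root law.
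2. If $\lambda\le0$, exponential accuracy is impossible.
3. If $\lambda<0$, the optimal error is $d^{-1/\min(2,\gamma)+o(1)}$. A filter that is stable on average can therefore beat the square root law by an arbitrarily large power.

The search is not the algorithm of [1]. It keeps binary chromosomes and selection by rank, but it has no crossover, and it lets the population choose the window over which errors are accumulated. Lengthening the window gradually goes back at least to [13], and deciding bits in order resembles sequential decoding [14]. Our use of moment exponents for pairs of trajectories follows Baxendale and Stroock [15], and $\gamma$ is the analog of Kesten's tail index [16].

Section II states the problem, the hypotheses, and the algorithm. Section III proves the rates. Section IV verifies the hypotheses for filters and recurrent networks and computes the rates for frequency modulation. Section V discusses what remains open.

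## II. Nonlinear IIR Filters and the Search

### A. Problem Statement

Write the filter in state form as

$$x_k=F(w,x_{k-1},u_k),\qquad y_k=G(x_{k-1},u_k). \tag{2.1}$$

The output is scalar, and the parameter $w$ lies in $\Omega=[0,1]^h$; any closed box can be rescaled to this one. The state lies in a set $\mathcal X$ that $F$ maps into itself. This set is either a subset of $\mathbb R^n$ or the torus $\mathbb R^n/2\pi\mathbb Z^n$. On the torus, derivatives and small differences are computed on lifts.

A *record* starts from a known state $x_0$ and is driven by known i.i.d. inputs. We observe $z_k=y_k(w^*)+\nu_k$, where $w^*$ is the true parameter and the $\nu_k$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. There are $R$ independent records of length $L$. For window lengths $d_1,\dots,d_R\le L$, the error of a candidate $w$ is

$$e(w)=\sum_{i=1}^R\sum_{k=1}^{d_i}\bigl(z_{ik}-y_{ik}(w)\bigr)^2. \tag{2.2}$$

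Theorem 3.1 also allows *disturbances of size* $\zeta$. This means that the state of the filter producing the data is displaced at each step by an arbitrary unknown vector of norm at most $\zeta$. Elsewhere $\zeta=0$.

### B. Hypotheses

Call $X=(x,w)$ the *extended state*. The *distance* $D$ between two extended states is their Euclidean distance, capped at 1. Let $J_k$ be the Jacobian of $(x,w)\mapsto(F(w,x,u_k),w)$ at $X_{k-1}$, and let $a_k=\partial F/\partial x$ be its upper left block. Put

$$M_{k,j}=J_k\cdots J_{j+1},\qquad A_{k,j}=a_k\cdots a_{j+1},\qquad M_k=M_{k,0},\qquad A_k=A_{k,0}.$$

We assume there are constants $C_0$, $\alpha\in(0,1]$, $m_1\ge2$, and $m_2\ge 1$ such that the following hold for all parameters in $\Omega$, all initial states in $\mathcal X$, and all $t>0$.

**A1 (Smoothness).** The first and second derivatives of $F$ in $(w,x)$ are bounded on $\Omega\times\mathbb R^n$, and $G$ is bounded and Lipschitz in $x$, all uniformly in $u$.

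**A2 (Output excitation).** If two extended states at distance $D>0$ are driven by the same inputs, their outputs satisfy
$$P\bigl(|y_{m_1}-y'_{m_1}|\le tD\bigr)\le C_0t^\alpha .$$

**A3 (Tangent excitation).** Let $\xi\in\mathbb R^{n+h}$ be a unit vector, and let $v\in\mathbb R^n$ be the state part of $M_{m_2}\xi$. Given $J_{m_2+1},J_{m_2+2},\dots$, the conditional law of $v$ gives mass at most $C_0t^\alpha$ to every slab of half-width $t$.

**A4 (Forgetting).** For each $w$, the laws of $(a_1,a_2,\dots)$ from any two initial states have density ratio at most $C_0$. Moreover, $k^{-1}\ln\|A_k\|$ converges in probability to a real constant $\lambda(w)$.

Fix a reference point $w_0\in\Omega$ and write $\lambda=\lambda(w_0)$. At $w_0$, define

$$\Lambda(p)=\lim_{k\to\infty}\frac1k\ln E\|A_k\|^p,\qquad p\ge0. \tag{2.3}$$

The limit exists and does not depend on the initial state, by A4 and the submultiplicativity of $\sup_xE\|A_k\|^p$. The function $\Lambda$ is finite and convex, and $\Lambda(0)=0$.

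When $\lambda<0$, Proposition 3.3 shows that $\Lambda$ takes a negative value. We then set $\gamma=\sup\{p:\Lambda(p)<0\}\in(0,\infty]$. By convexity, $\Lambda<0$ on $(0,\gamma)$ and $\Lambda>0$ on $(\gamma,\infty)$.

### C. Algorithm Statement

There are four tuning parameters:

- $B$, the number of generations;
- $b\ge1$, the number of extra bits explored in each gene;
- $\eta$, the spread of the population that triggers the end of a window;
- $m$, the number of samples retained after that spread is reached.

The search proceeds as follows.

1. Set $\hat w_0=0$ and $g=0$.
2. Let $r=2^{-g}$. The population consists of all $w\in\Omega$ whose coordinates are multiples of $2^{-b}r$ and which satisfy $|w-\hat w_g|_\infty\le r$.
3. For each record, simulate all members. Let $\tau$ be the first time $k\ge0$ at which the extended state of some member is at distance at least $\eta$ from that of $\hat w_g$. If this does not happen before time $L-m$, set $\tau=L-m$. Give the record a window of length $\tau+m$.
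4. Let $\hat w_{g+1}$ be a member with the least error (2.2).
5. Increase $g$ by one. If $g=B$, return $\hat w_B$; otherwise go to step 2. □

The population has at most $(2^{b+1}+1)^h$ members, and no derivatives are computed. If $\eta>1$, every window is the whole record, and (2.2) is the ordinary output error. Time is counted in evaluations of (2.1), which we call *filter steps*.

## III. Convergence of the Search

Hypotheses A1–A4 are in force throughout this section. The letters $C$ and $c$ denote positive constants that may change from line to line. Let $K_0\ge2$ be a Lipschitz constant of one step of the extended state. For two trajectories driven by the same inputs, let $D_k$ be their distance at time $k$, and put

$$H_k=\sum_{j=1}^k(y_j-y'_j)^2 .$$

We will use the following consequence of A1. Fix $K$. If two trajectories start from $(x,w)$ and $(x,w)+\xi$, then

$$X'_K-X_K=M_K\xi+O\bigl((|\xi|+|w-w_0|)\,|\xi|\bigr), \tag{3.1}$$

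where $M_K$ is computed from $(x,w_0)$ and the implied constant depends on $K$.

The first proposition says that every perturbation grows about as fast as the fastest perturbation of the state.

**Proposition 3.1:** For every parameter, initial state, unit vector $\xi$, and $k\ge1$,

$$P\bigl(|M_k\xi|<t\|A_{k,1}\|\bigr)\le Ct^\alpha. \tag{3.2}$$

For $k\ge m_2$ and $p>0$, we also have $E|M_k\xi|^p\ge c_pE\|A_k\|^p$.

*Proof:* Let $k\ge m_2$. The state part of $M_k\xi$ is $A_{k,m_2}v+v'$, where $v$ is as in A3, and $A_{k,m_2}$ and $v'$ are determined by the later Jacobians. Project onto a leading left singular vector of $A_{k,m_2}$. By A3, the conditional probability that $|M_k\xi|<t\|A_{k,m_2}\|$ is at most $C_0t^\alpha$. Both claims follow, since $\|A_{k,1}\|$ and $\|A_k\|$ are at most $C\|A_{k,m_2}\|$.

For $k<m_2$, use $|M_k\xi|\ge c|v|$, $\|A_{k,1}\|\le C$, and A3. □

The next proposition shows that when $\lambda>0$, trajectories separate at rate $\lambda$ and then keep producing different outputs.

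**Proposition 3.2:** Let $0<\kappa<\lambda$. There are $p,\beta,C>0$ and a neighborhood $N$ of $w_0$ with the following property. For any two trajectories with $D_0>0$, the first of which has its parameter in $N$,

$$E\,e^{-\beta H_k}\le C\,(D_0e^{\kappa k})^{-p}\qquad\text{for all }k. \tag{3.3}$$

*Proof:* By A1, $|y_{m_1}-y'_{m_1}|\le CD_1$. Hence A2 gives $P(D_1\le tD_0)\le Ct^\alpha$. With $s=\alpha/2$, the Markov property then gives

$$E(D_0/D_K)^s\le C_1^K\qquad\text{for all }K. \tag{3.4}$$

Choose $\kappa'\in(\kappa,\lambda)$, and then $a>0$ with $e^{-\kappa'a}\le\frac12e^{-\kappa a}$. Put $p=a/K$, where $K\ge m_1$ is large enough that $2p\le s$. By (3.2) and A4, at the parameter $w_0$,

$$\pi_K:=\sup_{x,\,|\xi|=1}P\bigl(|M_K\xi|\le2e^{\kappa'K}\bigr)\to0\qquad(K\to\infty).$$

For fixed $K$, (3.1) provides $\eta_0>0$ and $N$ such that $D_0\le\eta_0$ implies $P(D_K<e^{\kappa'K}D_0)\le\pi_K$. The Cauchy–Schwarz and Jensen inequalities, with (3.4), then give

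$$E(D_0/D_K)^p\le e^{-\kappa'a}+\pi_K^{1/2}C_1^{a/s}.$$

Fix $K$ so large that the right side is at most $e^{-\kappa a}$.

If instead $D_0>\eta_0$, then

$$E\bigl[(D_0/D_K)^pe^{-\beta H_K}\bigr]\le C_1^{a/s}\bigl(Ee^{-2\beta H_K}\bigr)^{1/2}.$$

By A2, the right side tends to zero uniformly as $\beta\to\infty$. So for large $\beta$ and every $D_0$,

$$E\bigl[D_K^{-p}e^{-\beta H_K}\bigr]\le e^{-\kappa pK}D_0^{-p}.$$

Iterate over blocks of length $K$ and use $D\le1$ to obtain (3.3). □

The following bound in the opposite direction is the source of the impossibility results.

**Proposition 3.3:** Let $0<p\le2$ and $\kappa\ge0$. Suppose that, at $w_0$ and for some $K$,

$$\sup_xE\|A_K\|^p\le\tfrac18e^{\kappa pK}. \tag{3.5}$$

Then there is a neighborhood $N$ of $w_0$ such that two trajectories with the same initial state and parameters $\delta$ apart, the first parameter in $N$, satisfy

$$E\min(1,H_L)\le CL\,\delta^pe^{\kappa pL}. \tag{3.6}$$

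For every $\kappa\ge0$ with $\kappa>\lambda$, condition (3.5) holds for some $p$. If $\lambda<0$, it holds with $\kappa=0$ for every $p<\min(2,\gamma)$.

*Proof:* We may assume $\delta\le\eta_0$, for a small constant $\eta_0$. Let $\Delta_j$ be the distance between the states at time $jK$, and let $T$ be the first $j$ with $\Delta_j>\eta_0$. For $j<T$, (3.1) gives

$$\Delta_{j+1}\le(\|A\|+\epsilon_0)\Delta_j+C\delta.$$

Here $A$ is the $K$-step Jacobian at $w_0$ from the current state of the first trajectory. The number $\epsilon_0$ can be made arbitrarily small by shrinking $\eta_0$ and $N$.

Put $q_j=E[\Delta_j^p;\,T\ge j]$. Using $(x+y)^p\le2(x^p+y^p)$ and (3.5), we get

$$q_{j+1}\le\tfrac12e^{\kappa pK}q_j+C\delta^p.$$

Since $q_0=0$, it follows that $q_j\le C\delta^pe^{\kappa pKj}$. Now $P(T=j)\le q_j/\eta_0^p$. On the event $T>L/K$, we have $H_L\le C\sum_{j\le L/K}(\Delta_j^p+\delta^p)$. Summing gives (3.6).

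Next let $\lambda<\kappa'<\kappa$. Choose $a$ with $e^{\kappa'a}\le e^{\kappa a}/16$, and put $p=a/K$. By A4,

$$\sup_xE\|A_K\|^p\le e^{\kappa'a}+o(1)K_0^a\qquad(K\to\infty),$$

which gives (3.5). When $\lambda<0$, taking $\kappa=0$ shows that $\Lambda(p)<0$ for some $p$. The last assertion follows from (2.3). □

When $\lambda<0$, nearby trajectories usually stay close, but rare bursts pull them apart.

**Proposition 3.4:** Let $\lambda<0$ and $p>\min(2,\gamma)$. There is a neighborhood $N$ of $w_0$ such that two trajectories with $D_0>0$, the first with its parameter in $N$, satisfy

$$E\min(1,H_L)\ge cD_0^p\qquad\text{whenever }L\ge C\ln(2/D_0). \tag{3.7}$$

*Proof:* For $p\ge2$ this follows at once from A2. Otherwise $p>\gamma$, so $\Lambda(p)>0$. Proposition 3.1 gives a $K$ such that, at $w_0$, $E|M_K\xi|^p\ge3$ for all initial states and unit vectors. By (3.1), there are $\eta_0$ and $N$ such that $ED_K^p\ge2D_0^p$ whenever $D_0\le\eta_0$.

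Let $T$ be the first $j$ with $D_{jK}>\eta_0$. The process $2^{-j}D_{jK}^p$, stopped at $T$, is a submartingale. Therefore

$$D_0^p\le2^{-j}+P(T\le j).$$

Take the least $j$ with $2^{-j}\le D_0^p/2$. Then $P(T\le j)\ge D_0^p/2$. By A2, with conditional probability at least $1/2$ the outputs differ by at least a constant at time $TK+m_1$. □

We record two facts about Gaussian noise. Fix the inputs and windows, and take $\zeta=0$. Let $H(w)$ be the sum of $(y(w)-y(w^*))^2$ over all windows, and let $Q(w)=e(w)-e(w^*)$. Then $Q(w)$ is normal with mean $H(w)$ and variance $4\sigma^2H(w)$. With $\chi=1/(8\sigma^2)$, the Chernoff bound gives

$$P\bigl(Q(w)\le T\mid\text{inputs}\bigr)\le e^{2\chi T-\chi H(w)}. \tag{3.8}$$

With full windows, Pinsker's inequality bounds the total variation distance between the laws of the data under $w$ and $w^*$ by

$$E\min\bigl(1,\sqrt{H(w)}/2\sigma\bigr). \tag{3.9}$$

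We say that an accuracy $\delta\to0$ is *unattainable at* $w_0$ if there is a parameter $w_1$ with $|w_1-w_0|_\infty=3\delta$ such that every estimator, under at least one of $w_0$ and $w_1$, errs by more than $\delta$ with probability at least $\frac12-o(1)$. By Le Cam's two point argument, this holds whenever (3.9) tends to zero for such a pair.

**Theorem 3.1:**

(1) Suppose $\lambda>0$. There are a constant $C$ and settings $b,m=O(\log L)$, $\eta=L^{-O(1)}$, $B=L^2$ with the following property. For every $\kappa\in(0,\lambda)$ there is a neighborhood $N$ of $w_0$ such that, for every $\sigma>0$, every fixed $R\ge C(1+\sigma^2)$, and all sufficiently large $L$,

$$P\Bigl(|\hat w_B-w^*|_\infty\le\max\bigl(e^{-\kappa L},\,L^C\zeta\bigr)\Bigr)\ge1-\frac1L \tag{3.10}$$

for all $w^*\in N$ and all disturbances of size $\zeta\ge0$. The search uses at most $RL^C$ filter steps.

(2) For any value of $\lambda$ and any $\kappa>\max(\lambda,0)$, the accuracy $e^{-\kappa L}$ is unattainable at $w_0$ from $e^{o(L)}$ records of length at most $L$.

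*Proof of (1):* Put $\epsilon=L^{-10/\alpha}$ and $\eta=\epsilon^4$. Apply Proposition 3.2 with rate $\lambda/2$, and call the resulting exponents $p_0$ and $\beta_0$. Choose $m=O(\log L)$ so that the right side of (3.3) is at most $\epsilon$ when $k=m$ and $D_0\ge\epsilon^6$. Let $b$ be the least integer with $2^{-b}K_0^m\le\epsilon$.

These settings do not depend on $\sigma$ or $\kappa$. Since $2^b\le L^{O(1)}$, the bound on filter steps follows. We take $\zeta=0$ until Step 5, and $L$ is large throughout.

*Step 1: Linearization.* Along the trajectory of $w^*$, let

$$V_k=\max_{|e|=1}|M_k(0,e)|,\qquad e\in\mathbb R^h.$$

Then $V_0=1$ and $1\le V_k\le K_0V_{k-1}$. Call a record *regular* if

$$\|A_{k,j}\|\,V_{j-1}\le V_k/\epsilon\qquad(1\le j\le k\le L). \tag{3.11}$$

Apply (3.2) at time $j-1$ to the normalized vector $M_{j-1}(0,e)$, with $e$ attaining $V_{j-1}$. This shows that a record is irregular with probability at most $CL^2\epsilon^\alpha=CL^{-8}$.

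In a regular record, let $\delta=|w-w^*|$ and suppose $\delta V_j\le4h\eta$ for all $j<k$. We claim that

$$\bigl|X_k(w)-X_k(w^*)-M_k(0,w-w^*)\bigr|\le\epsilon^2\delta V_k. \tag{3.12}$$

By induction, the difference of the trajectories at each time $j<k$ is at most $2\delta V_j$. Taylor remainders affect only the state, so they propagate through the matrices $A_{k,j}$. By (3.11), the left side of (3.12) is therefore at most

$$C\sum_{j=1}^k\|A_{k,j}\|(\delta V_{j-1})^2\le CL\,\frac{\eta}{\epsilon}\,\delta V_k\le\epsilon^2\delta V_k .$$

*Step 2: The windows.* Fix a generation $g$ with $r=2^{-g}\ge e^{-\kappa L}/3$. Fix also a possible value $\hat w$ of $\hat w_g$ with $|\hat w-w^*|_\infty\le r$. With these fixed, each $\tau$ is a stopping time of the inputs of its own record. All members lie within $2\sqrt h\,r$ of $w^*$.

We claim that in a regular record with $\tau>0$,

$$rV_k\le C\eta\quad(k\le\tau),\qquad\text{and}\qquad rV_\tau\ge c\eta\quad\text{if }\tau<L-m. \tag{3.13}$$

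Since $\tau>0$, we have $rV_0<\eta$. Suppose that $k\le\tau$ and $rV_j\le2\sqrt h\,\eta$ for all $j<k$. Then $rV_k\le C\eta$, and (3.12) applies at time $k$ to every member.

For each coordinate vector $e_i$, the population contains $\hat w+re_i$ or $\hat w-re_i$. Hence the largest distance of a member from $\hat w$ at time $k$ lies between $rV_k/(2\sqrt h)$ and $2\sqrt h\,rV_k$. If $k<\tau$, this distance is less than $\eta$, and the induction continues. If $k=\tau<L-m$, it is at least $\eta$. This proves (3.13), and shows that (3.12) holds for all members through time $\tau$.

*Step 3: One member is good.* Let $\bar w$ be a member nearest to $w^*$, so that $|\bar w-w^*|_\infty\le2^{-b}r$. In a regular record, (3.12) and (3.13) keep its trajectory within $C2^{-b}$ of the true one through time $\tau$. This is trivial if $\tau=0$. For the next $m$ steps the distance is at most $C2^{-b}K_0^m\le C\epsilon$.

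If all records are regular, then $H(\bar w)\le CRL\epsilon^2\le\epsilon$. Consequently $Q(\bar w)\le\frac12$, except with conditional probability at most $\exp(-c/(\sigma^2\epsilon))$.

*Step 4: Distant members are bad.* Fix a member $w$ with $|w-w^*|_\infty>r/2$, and let $e$ be the unit vector along $w-w^*$. Consider a single record.

Since $|M_{j-1}(0,e)|\ge1$, (3.2) shows that, except with probability $CL^{-8}$,

$$|M_k(0,e)|\ge\epsilon\|A_{k,j}\|\qquad(1\le j\le k\le L).$$

Also $V_k\le C\sum_{j\le k}\|A_{k,j}\|$ for $k\ge1$, so on this event $|M_k(0,e)|\ge c\epsilon V_k/L$. If in addition the record is regular and $0<\tau<L-m$, then (3.12) and (3.13) show that the trajectories of $w$ and $w^*$ satisfy

$$D_\tau\ge\tfrac12rV_\tau\,(c\epsilon/L-\epsilon^2)\ge\epsilon^6 .$$

If $\tau=0$, then $\sqrt h\,r\ge\eta$, and again $D_\tau\ge\epsilon^6$.

Let $H$ be the contribution of this record to $H(w)$. We bound $Ee^{-\beta_0H}$ by splitting into three events.

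- The event $\{\tau<L-m,\ D_\tau<\epsilon^6\}$ has probability at most $CL^{-8}$.
- The event $\{\tau<L-m,\ D_\tau\ge\epsilon^6\}$ contributes at most $\epsilon$, by the strong Markov property and the choice of $m$.
- On $\{\tau=L-m\}$ the window is the whole record, and $D_0\ge e^{-\kappa L}/6$. Apply Proposition 3.2 with a rate in $(\kappa,\lambda)$, shrinking $N$ as needed. It gives $Ee^{-\beta H_L}\le Ce^{-cL}$ for some $\beta$. By Jensen's inequality, $Ee^{-\beta_0H_L}$ is also exponentially small in $L$.

Thus $Ee^{-\beta_0H}\le L^{-5}$. The records are independent, so (3.8) and Jensen's inequality give

$$P\bigl(Q(w)\le1\bigr)\le e^{2\chi}L^{-5R\min(1,\,\chi/\beta_0)}. \tag{3.14}$$

In each generation there are at most $(C2^b)^{2h}=L^{O(1)}$ possible pairs $(\hat w,w)$, and only $O(L)$ generations have $r\ge e^{-\kappa L}/3$. Take $R\ge C(1+\sigma^2)$ with $C$ large. A union bound shows that, with probability at least $1-1/L$, all records are regular and

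$$Q(\bar w)\le\tfrac12,\qquad Q(w)>1 \tag{3.15}$$

hold for all these generations and pairs at once. Because the union covers every possible $\hat w$, the reuse of data between generations causes no difficulty.

*Step 5: Disturbances and conclusion.* Suppose also that $r\ge2^bL\zeta/\epsilon$, and put $\delta=L\zeta/\epsilon\le2^{-b}r$. By (3.11), $\sum_j\|A_{k,j}\|\zeta\le\delta V_k$. The induction of Step 1 then keeps the disturbed trajectory within $2\delta V_k\le C2^{-b}$ of the undisturbed one for $k\le\tau$. It stays within $C\epsilon$ for the rest of the window.

The windows do not depend on the measured outputs, and $G$ is bounded. So the disturbances change each difference $e(w)-e(w^*)$ by at most $CRL\epsilon\le\frac18$. By (3.15), $\bar w$ still has smaller error than every distant member.

Therefore $|\hat w_g-w^*|_\infty\le2^{-g}$ implies $|\hat w_{g+1}-w^*|_\infty\le2^{-g-1}$, provided that

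$$3\cdot2^{-g}>\max(e^{-\kappa L},L^C\zeta),$$

where $C$ is chosen so that $L^C\ge3\cdot2^bL/\epsilon$. Let $g_*$ be the first generation for which this inequality fails. Induction gives $|\hat w_{g_*}-w^*|_\infty\le2^{-g_*}$. All later generations together move the estimate by at most $2\cdot2^{-g_*}$. This proves (3.10).

*Proof of (2):* Choose $\kappa'$ with $\max(\lambda,0)<\kappa'<\kappa$. Move $w_0$ by $3e^{-\kappa L}$ along a coordinate axis to obtain $w_1\in\Omega$. Summing (3.6) over the records gives

$$E\min(1,H(w_1))\le CRL\,e^{-p(\kappa-\kappa')L}\to0,$$

where $w_0$ plays the role of $w^*$. Hence (3.9) tends to zero. □

In particular, an error exponentially small in the total number of samples is attainable near $w_0$ if and only if $\lambda>0$.

The other two features of (3.10) are also needed. A change of order $\zeta$ in $w$ can be hidden by a disturbance, so the term $L^C\zeta$ is optimal up to the power of $L$. Each sample carries at most $\sup G^2/(2\sigma^2)$ nats, while $N$ contains at least $ce^{h\kappa L}$ points separated by $3e^{-\kappa L}$. Fano's inequality therefore forces $R$ to grow in proportion to $\sigma^2$.

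Under the ideal matching condition of [1], a single record already determines the parameters.

**Corollary 3.1:** Suppose $\lambda>0$. There are a neighborhood $N$ of $w_0$ and a constant $C$ with the following property. If $w^*\in N$ has coordinates that are multiples of $2^{-B}$, and there is one record of length $L\ge C(1+\sigma^2)B$, then with probability at least $1-2^{-B}$, $w^*$ is the unique minimizer of the full-window error among all such chromosomes.

*Proof:* Use (3.8) with $T=0$, Proposition 3.2 with $\kappa=\lambda/2$, and Jensen's inequality. Each other chromosome satisfies

$$P\bigl(Q(w)\le0\bigr)\le\bigl(C\,2^{pB}e^{-p\lambda L/2}\bigr)^{\min(1,\,\chi/\beta)}.$$

Sum over at most $(2^B+1)^h$ chromosomes. □

On this event, any GA that converges to the least error converges to the true parameters. The corollary gives no bound on its running time.

**Theorem 3.2:** Suppose $\lambda<0$, and let $\gamma_*=\min(2,\gamma)$.

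(1) Let $p>\gamma_*$ and $\rho>0$. There are a neighborhood $N$ of $w_0$ and settings of the search, using full windows and at most $d$ samples in records of length $O(\log d)$, such that
$$\inf_{w^*\in N}P\bigl(|\hat w_B-w^*|_\infty\le d^{-1/p}\bigr)\to1\qquad(d\to\infty).$$
The search uses $O(d^{1+\rho})$ filter steps.

(2) If $0<p<\gamma_*$, the accuracy $d^{-1/p}$ is unattainable at $w_0$, however the $d$ samples are divided into records.

*Proof:* For (1), choose $\rho'>0$ with $\rho'h/p<\rho$. Then choose $0<p_-<\gamma_*<p_+<p$ with $p_+-p_-<\rho'p_-$. Set

$$B=\lceil p^{-1}\log_2d\rceil,\quad b=\lceil\rho'B\rceil,\quad L=\lceil CB\rceil,\quad R=\lfloor d/L\rfloor,\quad \eta=2,\quad m=0.$$

The number of filter steps is $O(B\,2^{bh}d)=O(d^{1+\rho})$.

Consider a generation $g<B$, with $r=2^{-g}$ and $|\hat w_g-w^*|_\infty\le r$. Let $w$ be a grid point of this generation with $r/2<|w-w^*|_\infty\le2r$. For $C$ large, Proposition 3.4 gives $Ee^{-\chi H_L}\le1-c_1r^{p_+}$ in each record. Put $T=c_1Rr^{p_+}/(4\chi)$. By (3.8),

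$$P\bigl(Q(w)\le T\bigr)\le\exp\bigl(-\tfrac12c_1Rr^{p_+}\bigr).$$

Since $p_+<p$, the quantity $Rr^{p_+}$ is at least a positive power of $d$. There are only polynomially many such grid points, so with probability tending to one all of them, in all generations, have $Q(w)>T$.

Now let $\bar w$ be a grid point nearest to $w^*$. It belongs to the population. Since $G$ is bounded, $H_L\le CL\min(1,H_L)$. Proposition 3.3 therefore gives

$$\frac{EH(\bar w)}{T}\le\frac{CL^2(2^{-b}r)^{p_-}}{r^{p_+}}\le CL^2\,2^{-B(\rho'p_--p_++p_-)}\le d^{-c}.$$

By the Markov and Chebyshev inequalities, $P(Q(\bar w)>T)\le Cd^{-c}$. This is still $o(1)$ after summing over the $B$ generations. Thus, with probability tending to one, every generation halves the error bound, and the final error is at most $2^{-B}\le d^{-1/p}$.

For (2), choose $p'\in(p,\gamma_*)$, and move $w_0$ by $3d^{-1/p}$ along a coordinate axis to obtain $w_1$. Summing (3.6) with $\kappa=0$ over the records gives $E\min(1,H(w_1))\le Cd^{1-p'/p}\to0$. Hence (3.9) tends to zero. □

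## IV. Examples

Let $\phi$ be $\sin$ or $\tanh$, applied to each coordinate. For $\sin$, let $\mu$ be the uniform law on the circle. For $\tanh$, let $\mu$ have density $\frac12\operatorname{sech}^2\theta$, so that $\tanh\theta$ is uniform on $(-1,1)$. The input is assumed to have a density, with respect to $\mu$ or $\mu^n$, that is bounded above and bounded away from zero.

**Example 4.1: (IIR Filters)** Let

$$y_k=\phi\bigl(u_k+w_1y_{k-1}+\dots+w_ny_{k-n}\bigr), \tag{4.1}$$

where $w$ ranges over a closed box on which $w_1w_n\ne0$. In state form,

$$\theta_k=x_{k-1}^{(1)}+u_k,\qquad x_k=Sx_{k-1}+w\,\phi(\theta_k),\qquad y_k=\phi(\theta_k),$$

where $Sx=(x^{(2)},\dots,x^{(n)},0)$. □

**Example 4.2: (Recurrent Networks)** Each of $n$ units receives its own input, and

$$\theta_k=x_{k-1}+u_k,\qquad x_k=W\phi(\theta_k),\qquad y_k=q^{T}\phi(\theta_k). \tag{4.2}$$

All $n^2$ weights are unknown. They range over a closed box of invertible matrices with no zero entry. The vector $q$ is known and has no zero entry. □

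In both examples, $\mathcal X$ is the torus for $\sin$ and a bounded invariant box for $\tanh$.

**Proposition 4.1:** Examples 4.1 and 4.2 satisfy A1–A4.

*Proof:* A1 is clear.

*A4.* The Jacobian $J_k$ is a function of $\theta_k$ and the parameter. Given the past, $\theta_k$ has a density bounded above and below relative to $\mu$ or $\mu^n$. For $k>n$, this density depends only on the preceding $n$ values of $\theta$. This gives the density ratio in A4. It also gives Doeblin's condition for the chain of $n$-tuples, so the Furstenberg–Kesten theorem [17] provides $\lambda$. This exponent is finite, because A3, proved next, gives (3.2), and hence $E\ln|a_1v|\ge-C$ for every unit $v$ and initial state.

The same density bounds show that the first few $\theta_k$ have a bounded joint density, even after conditioning on all later ones.

We use the Remez inequality of [18]. A polynomial of bounded degree on a cube is at most $t$ times its supremum in absolute value on a set of relative measure at most $Ct^\alpha$. The substitution $\tan(\theta/2)$ on half circles gives the same statement for trigonometric polynomials. So if such a function has oscillation at least $s$, it lies within $ts$ of any given constant with probability at most $Ct^\alpha$.

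*A3.* Let $v_k$ be the state part of $M_k\xi$. For $\ell\in\mathbb R^n$, the function $\ell\cdot v_k$ is a polynomial of bounded degree in the variables $\tanh\theta_j$, or a trigonometric polynomial. By compactness and the Remez inequality, it suffices to show that $\ell\cdot v_{m_2}$ is not constant when $\ell\neq0$ and $\xi\ne0$. We use the linear independence of $1,\phi,\phi'$.

For (4.2), write $\xi=(v_0,E)$, so that
$$v_k=W\operatorname{diag}(\phi'(\theta_k))\,v_{k-1}+E\phi(\theta_k).$$
Suppose $\ell\cdot v_3$ is constant. Since $W^T\ell\ne0$, the dependence on $\theta_3$ forces some coordinate of $v_2$ to vanish identically. Since $W$ has no zero entry, the dependence on $\theta_2$ forces $v_1\equiv0$. The dependence on $\theta_1$ then forces $\xi=0$. So $m_2=3$ works.

For (4.1), write $\xi=(v_0,e)$, so that
$$v_k=Sv_{k-1}+w\,\phi'(\theta_k)\,v_{k-1}^{(1)}+e\,\phi(\theta_k).$$
If $v_k^{(1)}\equiv0$ for $0\le k\le n$, then $\sum_ie_i\phi(\theta_{n+1-i})\equiv0$. This gives $e=0$ and then $v_0=0$. Hence some $v_k^{(1)}$ with $k\le n$ is not identically zero. Because $w_1\ne0$, neither is any later one.

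Suppose $\ell\cdot v_{2n}$ is constant. The dependence on $\theta_{2n}$ gives $\ell\cdot w=\ell\cdot e=0$, so $(S^T\ell)\cdot v_{2n-1}$ is constant. Repeating the argument gives $\ell\cdot S^iw=0$ for $0\le i<n$. These vectors span $\mathbb R^n$ because $w_n\ne0$, so $\ell=0$. Thus $m_2=2n$ works.

*A2.* For $\sin$, sizes of phase and state differences are measured modulo $2\pi$. Let $a,a'$ be bounded numbers of the same sign, bounded away from zero, and let $s$ be bounded. For every constant $z$,

$$\mu\bigl\{\theta:\ |a'\phi(\theta+s)-a\phi(\theta)-z|\le t(|a'-a|+|s|)\bigr\}\le Ct^\alpha. \tag{4.3}$$

For $\sin$, the function $a'\phi(\theta+s)-a\phi(\theta)$ is a sinusoid with squared amplitude $(a'-a)^2+4aa'\sin^2(s/2)$. Only boundedly many shifts of $z$ by $2\pi$ matter, so (4.3) holds modulo $2\pi$ as well.

For $\tanh$, put $T=\tanh\theta$ and $U=\tanh s$. The function is
$$(a'-a)T+a'U\,\frac{1-T^2}{1+UT}.$$
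Its values at $T=-1,0,1$ show that its oscillation is at least $c(|a'-a|+|s|)$. After $z$ is subtracted, multiplication by $1+UT$, which is bounded above and below, gives a quadratic in $T$. The Remez inequality gives (4.3).

Each estimate below fails with probability at most $Ct^\alpha$, where $t\le1$.

For (4.2), choose the entry $(i,j)$ that maximizes $|W'_{ij}-W_{ij}|+|x_0'^{(j)}-x_0^{(j)}|$. Apply (4.3) to $\theta_1^{(j)}$, conditioning on the other coordinates. The states at time 1 then differ by at least $ctD$. A second application, with $a=a'$ equal to a suitable entry of $q$, gives $|y_2'-y_2|\ge ct^2D$.

For (4.1), put $s_k=\theta'_k-\theta_k$ and $\bar s=\max_{k\le n+1}|s_k|$. We have
$$s_{n+1}=\sum_i(w_i'-w_i)\,\phi(\theta_{n+1-i})+O\bigl(\max_{k\le n}|s_k|\bigr),$$
so the Remez inequality gives $\bar s\ge ct|w'-w|$. For $k\le n$,
$$s_k=x_0'^{(k)}-x_0^{(k)}+O(|w'-w|+\max_{j<k}|s_j|).$$
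Hence $\bar s\ge ctD$.

Next, $s_{k+1}$ equals $w_1'\phi(\theta_k+s_k)-w_1\phi(\theta_k)$ plus terms determined before $u_k$ is drawn. So (4.3) gives $|s_{k+1}|\ge t|s_k|$ for $k\le n$, and likewise $|y'_{n+1}-y_{n+1}|\ge t|s_{n+1}|$. Altogether $|y'_{n+1}-y_{n+1}|\ge ct^{n+2}D$.

In both cases A2 follows after decreasing $\alpha$. □

**Example 4.3: (Frequency Modulation)** The feedback form of the modulation unit studied in [1] is

$$y_k=\sin(u_k+w\,y_{k-1}),\qquad w>0. \tag{4.4}$$

Let the input phases be uniform. Then the $\theta_k$ are independent and uniform, and $a_k=w\cos\theta_k$. Hence

$$\lambda=\ln\frac w2,\qquad e^{\Lambda(p)}=w^p\,\frac{\Gamma\bigl(\frac{p+1}2\bigr)}{\sqrt\pi\;\Gamma\bigl(\frac p2+1\bigr)}.$$

Theorems 3.1 and 3.2 give the following optimal errors for the modulation index, at every noise level.

| Index | Optimal error |
|---|---|
| $0<w\le\sqrt2$ | $d^{-1/2+o(1)}$ |
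| $\sqrt2<w<2$ | $d^{-1/\gamma+o(1)}$, where $\Lambda(\gamma)=0$ and $0<\gamma<2$ |
| $w>2$ | $(2/w)^{L(1+o(1))}$, from a fixed number of records |

At $w=\pi/2$ the error is $d^{-1+o(1)}$, although $\lambda<0$. As $w$ increases to 2, the exponent $1/\gamma$ tends to infinity.

For the sine network (4.2) with uniform inputs, the inequality $\|A_k\|^n\ge|\det A_k|$ gives $\lambda\ge n^{-1}\ln|\det W|-\ln2$. So if $|\det W|>2^n$, all $n^2$ weights are found with exponentially small error, in polynomial time, from one noisy scalar output. □

## V. Concluding Remarks

Sensitive dependence makes the output error surface hard to search, but it also makes the data far more informative. Under A1–A4, a chaotic filter reveals $\lambda/\ln2$ bits of every parameter per time step. A population of polynomial size collects these bits when it stops each window shortly after its own members begin to disagree.

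The results have several limits. They require smooth dynamics, known inputs, a known initial state, and repeated records, whereas [1] also allows discontinuous filters. The tuning constants depend on the filter, and the degree of the polynomial running time grows with $h$. At $\lambda=0$ we have shown only that exponential accuracy is impossible. It is open how few records suffice in Theorem 3.1, and whether the single record of Corollary 3.1 can be decoded in polynomial time.
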